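# A Polynomial-Time Approximation Scheme for the LTS Estimator of Well-Conditioned Points in Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least trimmed squares (LTS) estimator of $n$ points with $d$ independent variables is the hyperplane that minimizes the sum of the $h$ smallest squared residuals. It is NP-hard to compute, and existing algorithms that approximate it to arbitrary accuracy have running-time bounds exponential in $d$.

We give a randomized $(1+\varepsilon)$-approximation algorithm that runs in time polynomial in $n$, $d$ and the bit length, provided that $h/n$ is bounded below and the inliers of an optimal fit are well conditioned. The degree of the polynomial depends on $\varepsilon$, the bound on $h/n$, and the condition parameters. The condition is affine invariant and concerns only the independent variables of the inliers. The responses and the outliers are arbitrary. The condition holds, with high probability, when the inliers belong to a sample of sufficiently large polynomial size from a distribution with bounded Poincaré constant and bounded marginal densities. Examples are Gaussians and products of one-dimensional log-concave distributions.

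**Keywords:** Robust estimation, least trimmed squares estimator, approximation schemes, high-dimensional regression, cumulants

## 1 Introduction

Consider a set $P$ of $n$ points $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, where $d$ counts the independent variables. A *fit* $\boldsymbol\beta=(\beta,\beta_0)\in\mathbb R^{d+1}$ has *residuals* $r_i(\boldsymbol\beta)=y_i-\langle\beta,x_i\rangle-\beta_0$. For a *trimming parameter* $h\le n$, its *LTS cost* $\Delta_{\boldsymbol\beta}(P,h)$ is the sum of the $h$ smallest squared residuals, and the corresponding points are its *inliers*. Rousseeuw's *LTS estimator* [21] is a fit of minimum cost, and $\Delta(P,h)$ denotes that cost. Typically $h$ is about $n/2$, so that nearly half of the data may be corrupted.

The problem is NP-hard when $d$ is part of the input [2]. Exact and approximation algorithms are known in fixed dimension, with bounds of the form $n^{\Theta(d)}$ [18]. The same is true of the recent branch-and-bound method of Meng, Gómez and Mazumder [17]. In practice one uses Fast-LTS [22]. It starts from hyperplanes through random points and improves them by *C-steps*, which replace a fit by the least squares fit of its inliers.

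Mount, Netanyahu, Piatko, Silverman and Wu [19] proposed measuring the difficulty of an input by the *condition* of its optimal inliers. Their measure restricts neither the responses nor the outliers. They bounded the approximation factor of random starts by a constant depending on the condition, but the number of starts is exponential in $d$. They also gave a branch-and-bound algorithm of arbitrary accuracy, whose main practical limitation is again the dimension. This leaves open whether good conditioning can remove the exponential dependence.

High-dimensional robust statistics offers partial answers. Klivans, Kothari and Meka [12] obtain, under moment assumptions, a factor that approaches 1 as the fraction of outliers approaches 0. List-decodable regression [11, 20] tolerates any constant fraction of outliers, but it locates a planted model only to within a multiple of the noise level. It runs in polynomial time for Gaussian-like inliers. Its extension to product distributions by Bakshi *et al.* [1] takes quasi-polynomial time. To our knowledge, no polynomial-time approximation scheme for LTS with arbitrary responses was known, even when all the $x_i$ are Gaussian.

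We present two results. First, we define a condition on the independent variables of the inliers, and show that under it LTS has a randomized polynomial-time approximation scheme in unbounded dimension (Theorem 1). The number $h$ of inliers is not relaxed and may be any constant fraction of $n$. Second, we show that sufficiently large polynomial-size samples from a broad class of distributions satisfy the condition (Theorem 2).

The main idea is as follows. The LTS cost depends only on the distribution of the residuals. There are exponentially many well-separated slopes, but on well-conditioned points polynomially many suffice to approximate all these distributions. Moreover, such slopes can be found by sampling and convex programming. The reason is that all matrix flattenings of the cumulant tensors have bounded norm.

Several ingredients come from elsewhere.

- Iterating the Poincaré inequality on centered tensor powers appears in [13, 15].
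- Diakonikolas *et al.* [8] exploit the fact that labels on Gaussian points correlate with only a few directions.
- Our covering argument is Talagrand's proof of the dual Sudakov inequality [14, Section 3.3]. See [4, 16] for related uses of nets and random contractions in tensor problems.
- We remove outliers by filtering, as in [6], and use list-decodable mean estimation [5, 7] as a subroutine.
- Section 5 solves a form of list-decodable covariance estimation, which Ivkov and Kothari [10] studied under sum-of-squares assumptions.

Section 2 defines the condition and states the results. Section 3 presents the algorithm, and Sections 4 and 5 supply its two main subroutines.

## 2 Numerical Condition and Random Samples

Fix $0<q\le1$ and assume throughout that $h\ge qn$. We identify sets of points with sets of indices, and write $\mathrm E_J$ for the average over $i\in J$. The Euclidean norm of a vector or tensor is $|\cdot|$, and the operator norm of a matrix is $\|\cdot\|$. The *second moment* of vectors $f_i$ over $J$ is $\|\mathrm E_J f_if_i^{\mathsf T}\|$. Tensors are treated as vectors for this purpose.

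We need a way to center the tensor powers of $x$. Given symmetric tensors $c_1,\dots,c_k$ of orders $1,\dots,k$, let $N(t)=1+\sum_j\langle c_j,t^{\otimes j}\rangle$. Define symmetric tensors $a_j(x)$ by the formal expansion
$$N(t)\,e^{\langle x,t\rangle}=\sum_{j\ge0}\langle a_j(x),t^{\otimes j}\rangle .$$
We call $a_0,\dots,a_k$ an *Appell system*. For example, $a_1(x)=x+c_1$, and if $c_1=0$ then $a_2(x)=\frac12xx^{\mathsf T}+c_2$. A set $J$ is *$\gamma$-regular of order $k$* for this system if $a_j(x_i)$ has second moment at most $\gamma^{2j}$ over $J$, for $1\le j\le k$.

Let $\gamma,\lambda\ge1$. An $h$-element set $H$ is *$(\gamma,\lambda,k)$-well conditioned in the given coordinates* if:

(i) for every unit vector $u$ and real $a$, at most $qh/20$ points of $H$ satisfy $|\langle x_i,u\rangle-a|\le1/\lambda$;

(ii) $H$ is $\gamma$-regular of order $k$ for some Appell system.

It is *$(\gamma,\lambda,k)$-well conditioned* if this holds after some invertible affine change of the independent variables. The algorithm is told neither this change nor the system. As in [19], the first requirement excludes near-degeneracy and the second limits leverage.

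A change of variables $x\mapsto Tx+x_0$ turns $a_j$ into the Appell system $T^{\otimes j}a_j$. It therefore multiplies $\gamma$ by at most $\|T\|$ and $\lambda$ by at most $\|T^{-1}\|$. In particular, we can arrange $c_1=0$ by a translation.

**Theorem 1** *For all $q,\gamma,\lambda$ and $\varepsilon>0$ there are an integer $k$ and a randomized polynomial-time algorithm with the following property. Given a rational point set $P$ in any dimension and $h\ge qn$, it returns a fit $\widehat{\boldsymbol\beta}$. For each $(\gamma,\lambda,k)$-well conditioned $h$-element set $H\subseteq P$, with probability at least $1/2$,*
$$\Delta_{\widehat{\boldsymbol\beta}}(P,h)\le(1+\varepsilon)\min_{\boldsymbol\beta}\sum_{i\in H}r_i^2(\boldsymbol\beta).$$
*In particular, if the inliers of an optimal fit are $(\gamma,\lambda,k)$-well conditioned, this cost is at most $(1+\varepsilon)\Delta(P,h)$.*

The success probability can be amplified by repeating the algorithm and keeping the best fit. We prove Theorem 1 in Section 3.

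A distribution has *Poincaré constant* at most $\alpha$ if $\operatorname{Var}f\le\alpha\,\mathrm E|\nabla f|^2$ for all smooth $f$. Call it *$(\alpha,\rho)$-smooth* if, after some invertible affine map, it has Poincaré constant at most $\alpha$ and all its projections on unit vectors have densities at most $\rho$. Nonsingular Gaussians are smooth with absolute constants. So are invertible affine images of products of one-dimensional log-concave distributions, by [3] and tensorization.

**Theorem 2** *For all $q$, all $\alpha,\rho\ge1$ and $\varepsilon>0$ there are constants $k,C$ and a randomized polynomial-time algorithm such that the following holds. Draw $m\ge Cd^{2k}$ independent vectors $x_i$ from an $(\alpha,\rho)$-smooth distribution, and round them sufficiently finely. With probability at least $0.99$ the sample has this property. Give the vectors arbitrary rational responses, forming a set $G$. Add arbitrary rational points, forming an $n$-element set $P$, and let $qn\le h\le m$. Then, given $P$ and $h$, with probability at least $1/2$ the algorithm returns a fit with*
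$$\Delta_{\widehat{\boldsymbol\beta}}(P,h)\le(1+\varepsilon)\Delta(G,h).$$

When no points are added, this approximates the LTS optimum for every response vector. Otherwise it competes with the optimum of the clean points.

**Proof**: By Theorem 1 it suffices to show that every subset of the sample with at least $qm$ points is well conditioned, with $\gamma$ and $\lambda$ independent of $k$. Work in the coordinates given by smoothness, with mean zero.

Let $\lambda=80\rho/q^2$. Each slab in (i) has probability at most $q^2/40$. Slabs have VC-dimension $O(d)$, so with probability close to 1 none contains more than $q^2m/20$ sample points. This gives (i).

For (ii), take $N(t)$ to be the series $1/\mathrm Ee^{\langle x,t\rangle}$, truncated at degree $k$. Then $\mathrm Ea_j=0$ for $1\le j\le k$. For a symmetric tensor $U$, let $U[u]$ denote its contraction with the vector $u$ in one index. We have $\partial_l\langle a_j,U\rangle=\langle a_{j-1},U[e_l]\rangle$. By the Poincaré inequality and induction,
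$$\mathrm E\langle a_j,U\rangle^2\le\alpha\sum_l\mathrm E\langle a_{j-1},U[e_l]\rangle^2\le\alpha^j|U|^2 .$$
Each entry of $a_j(x)$ is a fixed polynomial in at most $j$ coordinates of $x$ and their joint moments. The Poincaré inequality bounds all moments of the coordinates, so $\mathrm E|a_j|^4=O(d^{2j})$. By Chebyshev's inequality in the Frobenius norm, for large $C$ the second moment over the sample is at most $2\alpha^j$ for all $j\le k$, with probability close to 1. Every subset of at least $qm$ points is then $\sqrt{2\alpha/q}$-regular. A sufficiently fine rounding at most doubles $\gamma$ and $\lambda$. □

We next derive the consequence of regularity that drives the algorithm. The *cumulant tensors* $\kappa_m(J)$ are defined by
$$\log\mathrm E_Je^{\langle x_i,t\rangle}=\sum_{m\ge1}\langle\kappa_m(J),t^{\otimes m}\rangle/m! .$$
Thus $\kappa_1$ is the mean, $\kappa_2$ is the covariance matrix, and $\langle\kappa_m,\theta^{\otimes m}\rangle$ is the $m$th cumulant of $\langle x_i,\theta\rangle$. A *flattening* of a tensor is a matrix obtained by splitting its indices into two nonempty groups.

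**Lemma 1** *Let $J$ be $B$-regular of order $k\ge2$ for a system with $c_1=0$. Then $|\kappa_1(J)|\le B$, and for $2\le m\le k$ every flattening of $\kappa_m(J)$ has norm at most $m!\,(5B)^m$. If $J'$ is $B$-regular for the same system, then $|\kappa_2(J)-\kappa_2(J')|\le6B^2$.*

**Proof**: We have $|\mathrm E_Ja_j|\le B^j$. This bounds $\kappa_1$, and it shows that $\kappa_2=2\mathrm E_Ja_2-2c_2-\kappa_1\kappa_1^{\mathsf T}$ is within $3B^2$ of $-2c_2$. The last claim follows.

For the flattenings, consider the following series, up to total degree $k$:
$$F(s,t)=N(s)N(t)\,\mathrm E_Je^{\langle x_i,s+t\rangle}=\sum_{j,l}\langle s^{\otimes j},F_{jl}\,t^{\otimes l}\rangle,\qquad F_{jl}=\mathrm E_J\,a_ja_l^{\mathsf T}.$$
Here $F_{00}=1$, and $\|F_{jl}\|\le B^{j+l}$ by Cauchy–Schwarz. Multiplying such series amounts to taking Kronecker products of coefficients and projecting onto symmetric tensors. The operator norm is submultiplicative under these operations. Hence the norms of the coefficients of $\log F$ are bounded by the coefficients of the scalar series
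$$-\log\Bigl(2-\frac1{(1-Bs)(1-Bt)}\Bigr).$$
This series has nonnegative coefficients, and its value at $s=t=1/(5B)$ is $\log(16/7)<1$. So its $(j,l)$ coefficient is at most $(5B)^{j+l}$.

For $j,l\ge1$, the terms $\log N(s)$ and $\log N(t)$ contribute nothing to the $(j,l)$ coefficient of $\log F$. That coefficient is therefore the $d^j\times d^l$ flattening of $\kappa_{j+l}(J)/(j!\,l!)$. □

## 3 The Approximation Algorithm

The algorithm first finds suitable coordinates and an Appell system. It then passes through a decreasing sequence of scales. At each scale it refines a short list of fits into a long one, and prunes it back.

Constants never depend on $n$ or $d$. "With high probability" means with exponentially small failure probability. To *guess* a member of a list is to continue with each member in turn. Only a constant number of guesses are nested, and a branch on which a step is undefined is abandoned. Convex programs, square roots and Gaussian variables are computed to exponentially small error, which the constants absorb.

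Fix a well conditioned set $H$. Let $\boldsymbol\beta^*$ be its least squares fit, let $r_i^*=r_i(\boldsymbol\beta^*)$, and let $s^*=(\mathrm E_Hr_i^{*2})^{1/2}$.

We use two subroutines, which are presented in Sections 5 and 4, respectively.

**Lemma 2** *There are constants $k_1,\gamma',\lambda'$, depending only on $q,\gamma,\lambda$, and a randomized polynomial-time algorithm that lists affine coordinate systems. If $H$ is $(\gamma,\lambda,k)$-well conditioned and $k\ge k_1$, then with probability at least $0.8$ it is $(\gamma',\lambda',k)$-well conditioned in one of the listed systems.*

The *Wasserstein distance* between two distributions on the line is the least root-mean-square difference over all couplings. For two equally long lists of numbers it is attained by a matching.

**Lemma 3** *For all $B,R,L\ge1$ and $b,\zeta>0$ there are an integer $k_0$ and a randomized polynomial-time algorithm with the following property. Its input consists of at most $L$ disjoint sets $J_\ell$, all $B$-regular of order $k_0$ for one system with $c_1=0$, whose union has covariance matrix $\Sigma\succeq b^2I$. Its output is a list of vectors. For each $\theta^*$ with $|\theta^*|\le R$, with high probability the list contains a $\theta$ such that:*

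*(a) in every $J_\ell$, the distributions of $\langle x_i,\theta\rangle$ and $\langle x_i,\theta^*\rangle$ are within Wasserstein distance $\zeta$;*

*(b) if an interval of length $w$ contains $\langle x_i,\theta^*\rangle$ for at least a fraction $p$ of some $J_\ell$, then $|\theta-\theta^*|\le\frac2{pb}\bigl(w+3\zeta/\sqrt p\bigr)$.*

Guess the coordinates of Lemma 2, and rename $\gamma',\lambda'$ as $\gamma,\lambda$.

**Finding an Appell system.** We use list-decodable mean estimation [5, 7] in the following form. Suppose that, among $n$ given vectors $f_i$, there are at least $qn$ over which $f_i-m$ has second moment at most $\sigma^2$, for some unknown $m$. Given $\sigma$, a polynomial-time algorithm lists $O(1/q)$ vectors, one of which is, with high probability, within $C_0\sigma$ of $m$. Here $C_0$ depends only on $q$.

**Lemma 4** *If $H$ satisfies (ii) in the given coordinates, we can list in polynomial time a constant number of Appell systems such that, with high probability, $H$ is $B$-regular of order $k$ for one of them. Here $B=(1+C_0)\gamma$ is independent of $k$.*

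**Proof**: Let $N$ be the series given by (ii). We choose the coefficients $\tilde c_j$ of a new series $\tilde N$ in order. Write $\tilde N=ZN$, where $Z$ has coefficient tensors $z_0=1,z_1,\dots$. Then
$$\tilde a_j(x)=z_j+\sum_{l<j}\operatorname{Sym}\bigl(z_l\otimes a_{j-l}(x)\bigr).$$
Contracting a tensor with $z_l$ multiplies its norm by at most $|z_l|$. So the sum has second moment at most $\sigma_j^2$ over $H$, where $\sigma_j=\sum_{l<j}|z_l|\gamma^{j-l}$.

Suppose that $\tilde c_1,\dots,\tilde c_{j-1}$ are fixed and that $\sigma_j\le\gamma B^{j-1}$, as is true for $j=1$. The vectors $f_i=\tilde a_j(x_i)-\tilde c_j$ and $m=z_j-\tilde c_j$ do not depend on the choice of $\tilde c_j$. The $f_i$ are computable, and $f_i-m$ is the sum above. Guess an estimate $\hat m$ of $m$, and set $\tilde c_j=-\hat m$. Then $|z_j|\le C_0\gamma B^{j-1}$, and so $\sigma_j+|z_j|\le B^j$. Hence $\tilde a_j$ has second moment at most $B^{2j}$, and $\sigma_{j+1}=\gamma(\sigma_j+|z_j|)\le\gamma B^j$. □

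Guess this system, call it $a_j$, and translate so that $c_1=0$. Consider two fits with difference $\boldsymbol\delta=(\delta,\delta_0)$, and let $D_i=\langle\delta,x_i\rangle+\delta_0$. Regularity and Lemma 1 (with $k\ge4$) give
$$(\mathrm E_HD_i^2)^{1/2}\le(B+1)|\boldsymbol\delta|,\qquad \mathrm E_HD_i^4=O(|\boldsymbol\delta|^4).\tag{1}$$
Conversely, for a constant $C_1=C_1(q,B,\lambda)$,
$$|D_i|\le s\text{ for more than }qh/20\text{ points of }H\quad\Longrightarrow\quad|\boldsymbol\delta|\le C_1s.\tag{2}$$
Indeed, (i) gives $|\delta|\le\lambda s$. Averaging over these points then gives $|\delta_0|\le s+\sqrt{20/q}\,B|\delta|$.

**Filtering.** We cannot identify $H$, but we can find a regular set that contains most of it.

**Lemma 5** *Given $0<\eta<1$ and a system for which $H$ is $B$-regular, we can compute in polynomial time a set $S$ with $|H\setminus S|\le\eta n$, such that every subset of $S$ with at least $\tau n$ points is $\bigl(4B/(\eta\sqrt\tau)\bigr)$-regular of the same order.*

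**Proof**: Let $\Omega$ be the convex set of weight vectors $\omega\in[0,1]^n$ satisfying
$$\tfrac1n\textstyle\sum_i\omega_i\,a_j(x_i)a_j(x_i)^{\mathsf T}\preceq B^{2j}I\qquad(1\le j\le k).$$
It contains the indicator of $H$. Starting with $S=\emptyset$, find $\omega\in\Omega$ that maximizes $\sum_{i\notin S}\omega_i$ to within a factor of 2. If this sum is less than $\eta n/2$, stop, since then $|H\setminus S|\le\eta n$. Otherwise at least $\eta n/4$ indices outside $S$ have $\omega_i\ge\eta/4$. Add them to $S$ and repeat.

There are at most $4/\eta$ additions, so $\frac1n\sum_{i\in S}a_j(x_i)a_j(x_i)^{\mathsf T}\preceq(4/\eta)^2B^{2j}I$. The claim follows. □

**Refining a fit.** It is essential that the constant $C_2$ below does not depend on $R$.

**Lemma 6** *There is a constant $C_2=C_2(q,\lambda)$ such that, for all $R\ge1$ and $0<\xi\le1$ and all sufficiently large constant $k$, the following can be done in polynomial time. Given a fit $\boldsymbol\beta$ and a scale $s>0$, we compute a list of fits. If $s^*\le s$ and $|\boldsymbol\beta-\boldsymbol\beta^*|\le Rs$, then with high probability the list contains a $\boldsymbol\beta'$ with*
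$$|\boldsymbol\beta'-\boldsymbol\beta^*|\le C_2s\qquad\text{and}\qquad\Delta_{\boldsymbol\beta'}(P,h)\le h(s^*+\xi s)^2 .$$

**Proof**: Scale the responses so that $s=1$. Let $e_i=r_i(\boldsymbol\beta)$ and $(\theta^*,\theta_0^*)=\boldsymbol\beta^*-\boldsymbol\beta$, so that $r_i^*=e_i-\langle x_i,\theta^*\rangle-\theta_0^*$. Let $\eta\le q/12$ be a small constant, and let $M=(1+(B+1)R)/\sqrt\eta$. By (1), at most $\eta n$ points of $H$ have $|e_i|>M$.

Compute $S$ by Lemma 5. Divide $[-M,M]$ into $L=\lceil2M/\eta\rceil$ intervals of length at most $\eta$. Group the points of $S$ with $|e_i|\le M$ into *bins* according to the interval containing $e_i$. Discard the bins with fewer than $\eta n/L$ points. Call the remaining bins $J_\ell$, and their union $J$. The bins are regular with a constant parameter independent of $k$, and
$$|H\setminus J|\le3\eta n\le h/4 .$$
By (i), in every direction at least $h/2$ points of $J$ lie farther than $1/\lambda$ from the mean of $J$. So the covariance of $J$ is at least $b^2I$, where $b^2=q/(2\lambda^2)$.

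Apply Lemma 3 with $\zeta=\eta$. Output all fits $\boldsymbol\beta+(\theta,\theta_0)$, where $\theta$ is in the resulting list and $\theta_0\in\eta\mathbb Z\cap[-R,R]$. Let $\boldsymbol\beta'$ be one for which $\theta$ satisfies (a) and (b) and $|\theta_0-\theta_0^*|\le\eta$.

At least $3h/4$ points of $H$ have $|r_i^*|\le2$, and at least $h/2$ of these lie in $J$. They form at least a fraction $q/2$ of some bin. In that bin their values $\langle x_i,\theta^*\rangle$ lie in an interval of length $4+\eta$. By (b), $|\boldsymbol\beta'-\boldsymbol\beta^*|\le C_2$, with $C_2$ depending only on $q$ and $\lambda$.

To bound the cost, let $\pi$ be the permutation that acts on each bin by the matching from (a) and fixes all other points. Write $r_i'=r_i(\boldsymbol\beta')$. For $i\in J$,
$$|r'_{\pi(i)}-r_i^*|\le|\langle x_{\pi(i)},\theta\rangle-\langle x_i,\theta^*\rangle|+2\eta ,$$
and so $\sum_{i\in J}(r'_{\pi(i)}-r_i^*)^2\le9\eta^2n$. For the remaining points of $H$, Cauchy–Schwarz and (1) give
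$$\sum_{i\in H\setminus J}(r_i'-r_i^*)^2\le(3\eta n)^{1/2}\Bigl(\sum_{i\in H}(r_i'-r_i^*)^4\Bigr)^{1/2}=O(\sqrt\eta\,h).$$
The implied constant depends only on $q,B,\lambda$. The set $\pi(H)$ has exactly $h$ points, so the triangle inequality gives $(\Delta_{\boldsymbol\beta'}(P,h)/h)^{1/2}\le s^*+O(\eta^{1/4})$. Choose $\eta$ so that the last term is at most $\xi$, and then take $k\ge\max(k_0,4)$. □

**Pruning.** Let $C_3=1+(B+1)C_2$. At scale $s$, a fit *covers* the points at which its residual is at most $2C_3s$ in absolute value. To prune a list, repeatedly select a fit that covers at least $h/4$ points not covered by earlier selections, until no such fit remains. At most $4/q$ fits are selected.

Suppose that $s^*\le s$ and that the list contains a fit within $C_2s$ of $\boldsymbol\beta^*$. By (1), this fit covers at least $3h/4$ points of $H$. When pruning stops, the selected fits therefore cover at least $h/2$ points of $H$. At least $h/4$ of these have $|r_i^*|\le2s$, and one selected fit covers at least $qh/16$ such points. By (2), that fit is within $Rs/2$ of $\boldsymbol\beta^*$, where we set
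$$R=\max\{1,\ 2C_1(2C_3+2)\}.$$

**The complete algorithm.** By (i), the fit $\boldsymbol\beta^*$ is unique. By Cramer's rule we can compute numbers $s_{\max}$ and $s_{\min}$ of polynomial bit length, whose ratio is a power of 2, with two properties. First, $s_{\max}\ge\max(|\boldsymbol\beta^*|,s^*)$. Second, the least squares cost of every $h$-element set is either zero or greater than $hs_{\min}^2$. Choose $\xi\le1$ with $(1+2\xi)^2\le1+\varepsilon$.

1. Guess the coordinates (Lemma 2) and the Appell system (Lemma 4).
2. Start with the list containing only the zero fit. For $s=s_{\max},s_{\max}/2,\dots,s_{\min}$, refine every fit in the list (Lemma 6), merge the results, and prune.
3. Among all fits generated on all branches, take the one of least LTS cost. Apply one C-step and return the result.

**Proof of Theorem 1**: The constants $B,C_1,C_2,C_3,R,\xi$ do not depend on $k$. We may therefore choose $k\ge k_1$ large enough for Lemma 6. The numbers of branches and scales are polynomial, and at most $4/q$ fits are refined per branch and scale. So the running time is polynomial.

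With probability at least $1/2$, all randomized steps on the correct branch succeed. By induction, at the start of every scale $s\ge s^*$ the list then contains a fit within $Rs$ of $\boldsymbol\beta^*$.

If $s^*>0$, then $s^*>s_{\min}$, so some scale lies in $[s^*,2s^*)$. At that scale Lemma 6 generates a fit of cost at most $(1+2\xi)^2hs^{*2}$. The final C-step does not increase the cost.

If $s^*=0$, the last scale generates a fit of cost at most $hs_{\min}^2$. The inliers of the best fit then have least squares cost zero, and the C-step returns a fit of cost zero. □

## 4 Computing Candidate Slopes

In this section we prove Lemma 3. We begin with the standard fact that it suffices to match finitely many cumulants.

**Lemma 7** *For all $A,\zeta>0$ there are $k_0\ge4$ and $\delta_0>0$ with the following property. Suppose that, for each $m\le k_0$, the $m$th cumulants of two distributions on the line are at most $m!A^m$ in absolute value and differ by at most $\delta_0$. Then the distributions are within Wasserstein distance $\zeta$.*

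**Proof**: Otherwise there is a sequence of violating pairs with $k_0\to\infty$ and $\delta_0\to0$. Each fixed moment is eventually bounded, so a subsequence converges weakly and in all moments. The two limits have the same cumulants, bounded by $m!A^m$. Their moment generating functions are thus finite and equal near zero, so the limits coincide. Weak convergence together with convergence of second moments implies convergence in Wasserstein distance, which is a contradiction. □

Let $R'=R+1+BR/b$, and take $k_0,\delta_0$ from Lemma 7 with $A=5BR'$. By Lemma 1, the projections $\langle x_i,\theta\rangle$ with $|\theta|\le R'$ satisfy the cumulant bound of Lemma 7 in every $J_\ell$. The union of the $J_\ell$ is also $B$-regular, so $\Sigma\preceq B^2I$. Write $|\theta|_\Sigma^2=\theta^{\mathsf T}\Sigma\theta$.

**A seminorm on slopes.** Let $\|\theta\|_*$ be the maximum, over all $\ell$ and $3\le m\le k_0$, of
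$$|\langle\kappa_1(J_\ell),\theta\rangle|,\qquad|(\kappa_2(J_\ell)-\Sigma)\theta|,\qquad\|\kappa_m(J_\ell)[\theta]\|,$$
where the contraction $\kappa_m(J_\ell)[\theta]$ is viewed as a $d\times d^{m-2}$ matrix.

Let $|\theta|,|\theta'|\le R'$, and replace $\theta$ by $\theta'$ in one tensor index at a time. This shows that, for $m\ne2$, the $m$th cumulants of the two projections of $J_\ell$ differ by at most
$$mR'^{\,m-1}\|\theta-\theta'\|_* .\tag{3}$$
For $m=2$ the same bound holds after $|\theta|_\Sigma^2$ and $|\theta'|_\Sigma^2$ are subtracted from the respective variances.

The key fact is that this seminorm is small on random vectors. For a standard Gaussian vector $g$ in $\mathbb R^d$ and a constant $C$,
$$\mathrm E\|g\|_*\le C\sqrt{\log2d}.\tag{4}$$
By Lemma 1, the first two kinds of terms have expectation at most $B$ and $6B^2$. A term of the third kind is the norm of $\sum_lg_lA_l$, where $A_l=\kappa_m(J_\ell)[e_l]$. The matrix Gaussian series inequality [23, Theorem 4.1.1] gives
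$$\mathrm E\Bigl\|\sum_lg_lA_l\Bigr\|\le\sqrt{2\log(d+d^{m-2})}\;\max\Bigl\{\Bigl\|\sum_lA_lA_l^{\mathsf T}\Bigr\|,\Bigl\|\sum_lA_l^{\mathsf T}A_l\Bigr\|\Bigr\}^{1/2}.$$
The two quantities in the maximum are the squared norms of the $d\times d^{m-1}$ and $d^2\times d^{m-2}$ flattenings of $\kappa_m(J_\ell)$. Lemma 1 bounds both. There are only constantly many terms, so (4) follows.

**Sampling.** Let $\delta>0$ be a sufficiently small constant. By (4), a uniformly random unit vector has expected seminorm $O(\sqrt{\log(2d)/d})$. If $d$ exceeds a constant $d_0$, we can therefore find, with high probability, a unit vector $u$ with $\|u\|_*\le\delta$. If $d\le d_0$, we simply output a $(\zeta/B)$-net of the ball of radius $R$. It has constant size, and its point nearest to $\theta^*$ satisfies (a) and (b). Assume henceforth that $d>d_0$.

Draw $g$ from $N(0,\sigma^2I)$, where $\sigma=\delta/(2C\sqrt{\log2d})$. The symmetric set $K=\{z:\|z\|_*\le\delta\}$ contains $g$ with probability at least $1/2$. Shifting the Gaussian density and using symmetry,
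$$\Pr[g\in\theta^*+K]=e^{-|\theta^*|^2/2\sigma^2}\,\mathrm E\bigl[\cosh(\langle g,\theta^*\rangle/\sigma^2)\,\mathbf 1_K(g)\bigr]\ge\tfrac12(2d)^{-2C^2R^2/\delta^2}.$$
Thus, with high probability, one of polynomially many samples satisfies $\|g-\theta^*\|_*\le\delta$.

For each sample, compute the solution $\bar\theta$ of the convex program
$$\text{minimize }|\theta|_\Sigma^2\quad\text{subject to}\quad|\theta|\le R+1,\quad\|\theta-g\|_*\le2\delta .$$
Output all vectors $\bar\theta+su$ with $s\in\delta\mathbb Z$ and $|s|\le BR/b$.

**Correctness.** Consider a sample with $\|g-\theta^*\|_*\le\delta$. A ball of constant radius about $\theta^*$ is feasible, and $\|\bar\theta-\theta^*\|_*\le3\delta$. Let $v=|\theta^*|_\Sigma^2-|\bar\theta|_\Sigma^2$. Optimality gives $\bar\theta^{\mathsf T}\Sigma(\theta^*-\bar\theta)\ge0$, and hence
$$b^2|\theta^*-\bar\theta|^2\le|\theta^*-\bar\theta|_\Sigma^2\le v\le B^2R^2 .$$

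Choose the sign of $s$ so that $s\,u^{\mathsf T}\Sigma\bar\theta\ge0$. Then $|\bar\theta+su|_\Sigma^2\ge|\bar\theta|_\Sigma^2+b^2s^2$. So some $s$ with $|s|\le\sqrt v/b$ gives $|\bar\theta+su|_\Sigma=|\theta^*|_\Sigma$. Round this $s$ toward zero to a multiple of $\delta$, and let $\theta=\bar\theta+su$. This vector is in the list, and it satisfies
$$|\theta|\le R',\qquad|\theta-\theta^*|\le2\sqrt v/b,\qquad\|\theta-\theta^*\|_*=O(\delta),\qquad\bigl||\theta|_\Sigma^2-|\theta^*|_\Sigma^2\bigr|=O(\delta).$$
For small $\delta$, (3) and Lemma 7 yield (a).

For (b), let $Y$ be $\langle x_i,\bar\theta\rangle$, for a uniformly random $i\in J_\ell$, plus an independent $N(0,v)$ variable. The added variable increases the variance by $v$ and changes no other cumulant. By (3) and Lemma 7, $Y$ is within Wasserstein distance $\zeta$ of $\langle x_i,\theta^*\rangle$.

In an optimal coupling, the two variables differ by more than $\zeta\sqrt{2/p}$ with probability at most $p/2$. So $Y$ lies in an interval of length $w+3\zeta/\sqrt p$ with probability at least $p/2$. If $v>0$, the density of $Y$ is at most $1/\sqrt{2\pi v}$. In either case $\sqrt v\le(w+3\zeta/\sqrt p)/p$. Together with $|\theta-\theta^*|\le2\sqrt v/b$, this gives (b) and completes the proof of Lemma 3.

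## 5 Computing a Coordinate System

It remains to prove Lemma 2. We maintain a set $S$, initially $P$, and work in its *standard coordinates*, in which it has mean zero and identity covariance. We will show that either these coordinates suit $H$, or we can delete many points of $S$ while losing few points of $H$. All constants in this section depend only on $q,\gamma,\lambda$.

Suppose that $S$ contains at least $3h/4$ points of $H$. Let $T$ be the linear part of the map from coordinates in which $H$ satisfies (i) and (ii) to the standard coordinates of $S$. For a unit vector $u$, condition (i) shows that the variance of $S$ in direction $u$ is at least $(q/2)|T^{\mathsf T}u|^2/\lambda^2$. This variance is 1, so $\|T\|\le\lambda\sqrt{2/q}$. Hence $H$ satisfies (ii) in standard coordinates, with a constant parameter.

The mean of $H$ is also bounded. Indeed, the mean of $H\cap S$ is within $\sqrt{2/q}$ of the origin, and within $\sqrt2\,\gamma\|T\|$ of the mean of $H$.

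Finally, suppose that $H$ has standard deviation at least $\nu$ in every direction. Its covariance is at most $\gamma^2TT^{\mathsf T}$, so $\|T^{-1}\|\le\gamma/\nu$. For constant $\nu$, the standard coordinates are then as required by Lemma 2.

**Bounding fourth moments.** Let $\mathcal Q$ be the convex set of symmetric tensors of order four whose $d^2\times d^2$ flattening is positive semidefinite with trace 1. Each $Q\in\mathcal Q$ assigns a nonnegative *score* $\langle Q,x_i^{\otimes4}\rangle$ to each point.

The average score over $H$ is at most a constant $C_4\ge1$. To see this, expand $\mathrm E_Hx_i^{\otimes4}$ as a sum of products of cumulants, one for each partition of the four indices. For each partition, split the indices into two pairs so that every block of size at least two meets both pairs. The resulting matrix is a Kronecker product of mean vectors and flattenings of cumulants. By Lemma 1 it has bounded norm. Since $Q$ is symmetric, this norm bounds the inner product of that term with $Q$.

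Let $K_4=100C_4/q$. To *trim* $S$, repeat the following while some $Q\in\mathcal Q$ gives $S$ a total score above $K_4n$. Delete one random point, chosen with probability proportional to its score, and recompute the standard coordinates. Each deletion hits $H$ with probability at most $C_4/K_4=q/100$.

For every unit vector $u$ we have $u^{\otimes4}\in\mathcal Q$. So a trimmed set satisfies $\mathrm E_S\langle x_i,u\rangle^4\le K'$, where $K'=2K_4/q$. Let $\phi=1/(100K')$. By Cauchy–Schwarz, any $\phi|S|$ points contribute at most $0.1$ to $\mathrm E_S\langle x_i,u\rangle^2$, and at most $0.1$ in absolute value to $\mathrm E_S\langle x_i,u\rangle$. Consequently,
$$\text{every subset of }S\text{ with at least }(1-\phi)|S|\text{ points has covariance}\succeq I/2.\tag{5}$$

**Removing a thin direction.** Choose an integer $D>2/(q\phi)$, and let $\eta=q/(20D)$. Let $\nu$ be a small constant. Suppose that $S$ is trimmed and that $H$ has standard deviation less than $\nu$ along a unit vector $u$. We show how to guess a subset of $S$ that has fewer than $(1-\phi)|S|$ points and loses at most $2\eta n$ further points of $H$.

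Apply Lemmas 4 and 5, neither of which uses (i), and intersect the resulting set with $S$. This gives a set $S'$ that loses at most $\eta n$ points of $H$. We will check below that it still contains at least $3h/4$ of them. Hence it is regular, with a constant parameter independent of the order. If $|S'|<(1-\phi)|S|$, we are done.

Otherwise (5) applies to $S'$. After a translation that makes $c_1=0$, use Lemma 3 on the single set $S'$, with $R=1$, $b=1/2$, $\zeta=\nu$ and $\theta^*=u$. By Chebyshev's inequality, at least $h/2$ points of $H\cap S'$ project along $u$ into an interval of length $4\nu$. By part (b), we can guess a vector $\theta$ with $|\theta-u|=O(\nu)$. The standard deviation of $\langle x_i,\theta\rangle$ over $H$ is then $O(\nu)$. Neither implied constant depends on $\nu$.

Fix $\nu$ so small that $|\theta|\ge1/2$ and that an interval of length $1/2$ contains $\langle x_i,\theta\rangle$ for all but $\eta n$ points of $H$. Guess such an interval, taking its left endpoint to be a projected data point. Keep the points of $S'$ that project into it. Their projections have variance at most $1/16<|\theta|^2/2$. By (5), there are fewer than $(1-\phi)|S|$ of them, as desired.

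Let $k_1\ge4$ be the order that Lemma 3 requires for these constants.

**The complete procedure.** Perform $D$ rounds. In each, trim $S$, record its standard coordinates, and guess a smaller set as above.

Follow the correct guesses until a round occurs in which $H$ has no thin direction. Along this branch, trimming makes at most $n$ deletions in total. While $S$ contains at least $3h/4$ points of $H$, the expected number of these that hit $H$ is at most $qn/100\le h/100$. So with probability at least $0.9$, at most $h/10$ of them do. The other steps lose at most $2D\eta n\le h/10$ points of $H$. Thus the current set always contains at least $3h/4$ points of $H$, as assumed.

Every round with a thin direction deletes at least $\phi qn/2$ points. Since $D\phi q/2>1$, some round has no thin direction, and the coordinates recorded in that round are suitable. The remaining randomized steps succeed with high probability. There are constantly many nested guesses, each from a list of polynomial size. This proves Lemma 2.

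## 6 Concluding Remarks

We have shown that a condition on the independent variables of the inliers suffices to approximate LTS to any fixed accuracy in polynomial time, in unbounded dimension and with any constant fraction of inliers.

The result is theoretical. The order $k$ comes from a compactness argument, and we have not estimated the exponent of the running time. Theorem 2 needs a sample of size $\Omega(d^{2k})$. Statistical query lower bounds for list-decodable regression [9] suggest that this exponent must grow as $q$ decreases. Unlike the branch-and-bound algorithm of [19], ours does not certify its output.

It would be interesting to determine the best dependence on $\varepsilon$ and to derandomize Lemma 3. It is also natural to ask whether condition (ii) can be replaced by an assumption on one-dimensional projections alone.
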